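# A Short Proof of Local Strong Convexity for Decentralized Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gated networks let battery-powered sensors decide locally when to transmit. Their training loss is non-convex, and the convergence guarantee of Zhu et al. (2019) rests on one theorem: with Gaussian features, the empirical Hessian is positive definite near the true parameters. We give a short proof that uses a first-order differential equation, Hölder's inequality and the matrix Chernoff bound. It keeps the original radius and failure probability, and lowers the sample size from quadratic to nearly linear in the number of parameters. Read literally, the published statement is false. We exclude affine activations, bound the second derivative on both sides, and give the upper bound on the Hessian its correct order. Counterexamples show that none of these corrections can be dropped.

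## 1 INTRODUCTION

We revisit the theory behind a method for saving energy in sensor networks. In the model of Zhu et al. (2019), each of $K$ devices observes $d$ features and multiplies a linear summary of them by a learned gate. A central node adds the results. A device whose gate is zero has nothing to send.

Summaries and gates are trained together, so the loss is non-convex. The main theorem of Zhu et al. bounds its empirical Hessian within distance of order $1/\sqrt K$ of the true parameters, given about $K^2d^2$ Gaussian samples. They locate the difficulty in the cross terms between summary and gate, and they handle these terms with the Schur product theorem.

Our proof never evaluates the expectation of a cross term. It has three steps.

1. We bracket half the Hessian between $G-P$ and $G+P$. Both matrices are positive semidefinite: $G$ is a Gram matrix, and $P$ is proportional to the residual.
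2. Variances add over independent devices, so a lower bound on $\mathbb EG$ is a question about one device. A direction of zero variance would make the activation solve a differential equation whose only admissible solutions are affine.
3. One concentration lemma, applied to $G$ and to $P$, passes from expectations to samples.

The argument works directly at the given parameter, so there is no comparison with the Hessian at the optimum. Its estimates also survive averaging along a segment, which gives convergence of gradient descent in a few lines.

## 2 RELATED WORK

The closest work is (Zhu et al., 2019), and we know of no later proof of their theorem. Our account of their argument follows the description in their main text, as we did not have access to their supplementary material. We use none of their lemmas.

The usual route to such results was developed by (Zhong et al., 2017a) for one-hidden-layer networks. It bounds the population Hessian at the optimum through explicit Gaussian moments, then controls the change of parameter and the sampling error. For gradient descent it covers a segment by finitely many anchor points. (Zhong et al., 2017b) carried this out for non-overlapping convolutional networks. We borrow their step of centering independent blocks and adding the variances. Truncation before matrix concentration is also standard in this literature. (Oymak, 2018) reached a sample size linear in the number of parameters for ungated networks, using small-ball and chaining arguments.

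Our treatment of one device is related to strong identifiability in mixtures of experts. There, linear independence of parameter derivatives is combined with compactness to obtain lower bounds; see (Nguyen et al., 2024) for sigmoid gates. We use the same principle, and we verify the independence for all admissible activations at once.

Beyond elementary facts, our only outside tool is the matrix Chernoff bound of (Tropp, 2012).

## 3 PROBLEM FORMULATION

Let $x=(x_1,\dots,x_K)$, where the $x_k\sim N(0,I_d)$ are independent. The parameter $\Theta=(v_k,w_k)_{k\le K}$ lies in $\mathbb R^N$ with $N=2Kd$, and $\|\cdot\|$ is the Euclidean or operator norm. As in the theorem of Zhu et al., all biases equal $1$. Section 5.2 treats trainable biases. The predictor is

$$f_\Theta(x)=\sum_{k=1}^K h_k\,\phi(z_k),\qquad h_k=1+v_k^Tx_k,\qquad z_k=1+w_k^Tx_k .$$

**Empirical Risk:** The labels are $f_{\Theta^*}(x)$, where $\|v_k^*\|=\|w_k^*\|=1$. Write $\widehat{\mathbb E}$ for the average over $n\ge2$ independent samples, and set

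$$r=f_\Theta-f_{\Theta^*},\qquad \widehat L(\Theta)=\widehat{\mathbb E}\,r^2,\qquad \widehat H(\Theta)=\nabla^2\widehat L(\Theta).$$

We work in the ball $\mathcal B=\{\Theta:\|\Theta-\Theta^*\|\le C_0/\sqrt K\}$ with $C_0\le\frac12$. On this ball, all $\|v_k\|$ and $\|w_k\|$ lie in $[\frac12,\frac32]$.

**Activation:** We assume that $\phi$ is twice differentiable, with

$$|\phi'|\le L_0,\qquad |\phi''|\le L_2. \tag{A}$$

We write $X\lesssim Y$ if $X\le cY$ for some $c$ that depends only on $\phi$. For a random variable $X$, let $\|X\|_m=(\mathbb E|X|^m)^{1/m}$.

### 3.1 The Published Statement

Theorem 4.1 of Zhu et al. assumes that $\phi$ is $L_0$-Lipschitz, with $|\phi(z)|\le B|z|^q$, $\phi'(z)\le L_1|z|^p$ and $\phi''\le L_2$. For a fixed $\Theta\in\mathcal B$ and $n\ge CK^2d^2\log^Cd$, it asserts that

$$C_1I\preceq\widehat H(\Theta)\preceq C_2I\quad\text{with probability at least }1-10K^2n^{-100}, \tag{3.1.1}$$

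with global constants. As usual, the logarithmic factor is understood to be at least $1$.

Three corrections are needed, and Section 5.1 gives a counterexample for each.

- The bound on $\phi''$ has to be read as two-sided, as in (A).
- Affine activations have to be excluded.
- The upper bound cannot in general be independent of $K$. Its correct order is

$$\Lambda=1+\sup_{\Theta\in\mathcal B}\|\mathbb E\nabla_\Theta f_\Theta\|^2 .$$

We will not need the conditions involving $B$ and $L_1$.

### 3.2 Bracketing the Hessian

Let $J=\nabla_\Theta f_\Theta$, so that $\frac12\widehat H=\widehat{\mathbb E}[JJ^T+r\nabla^2f_\Theta]$. The matrix $\nabla^2f_\Theta$ is block diagonal. The $k$th blocks of $J$ and of $\nabla^2f_\Theta$ are

$$J_k=\begin{pmatrix}\phi(z_k)\,x_k\\ h_k\phi'(z_k)\,x_k\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&\phi'(z_k)\\ \phi'(z_k)&h_k\phi''(z_k)\end{pmatrix}\otimes x_kx_k^T .$$

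The $2\times2$ factor has norm at most $L_0+L_2|h_k|$. Define the positive semidefinite matrices

$$G=JJ^T,\qquad P=|r|\,\operatorname{diag}_k\!\big[(L_0+L_2|h_k|)\,I_2\otimes x_kx_k^T\big].$$

Then $-P\preceq r\nabla^2f_\Theta\preceq P$, and hence

$$\widehat{\mathbb E}G-\widehat{\mathbb E}P\ \preceq\ \tfrac12\widehat H\ \preceq\ \widehat{\mathbb E}G+\widehat{\mathbb E}P. \tag{3.2.1}$$

## 4 ANALYSIS

We first state the Hessian bound and then its consequence for gradient descent. The numbering matches that of Zhu et al.

**Theorem 4.1.** *Let $\phi$ satisfy (A) and not be affine. There are constants $c_0,C,C_1,C_2>0$, depending only on $\phi$, with the following property. If $0<C_0\le c_0$ and $n\ge CKd\log^4n$, then for each fixed $\Theta\in\mathcal B$, with probability at least $1-6n^{-100}$,*

$$C_1I\preceq\widehat H(\Theta)\preceq C_2\Lambda I .$$

*Moreover, $\Lambda\lesssim K$.*

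**Remark:** The published sample size is covered. If $n\ge C'K^2d^2$ with $C'$ large, then $Kd\log^4n\le\sqrt{n/C'}\,\log^4n\le n/C$. Also $6\le10K^2$. So if its upper constant may depend on $K$, then (3.1.1) holds for every non-affine $\phi$ satisfying (A). If that constant may not depend on $K$, Section 5.1 shows that (3.1.1) can hold only when $\Lambda$ is bounded, and then Theorem 4.1 gives it again.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\Theta_0\in\mathcal B$ and $0<\eta\le1/(C_2\Lambda)$. Run $\Theta_{t+1}=\Theta_t-\eta\nabla\widehat L(\Theta_t)$ with $n$ fresh samples at each step. With probability at least $1-6Tn^{-100}$,*

$$\|\Theta_T-\Theta^*\|\le(1-\eta C_1)^T\,\|\Theta_0-\Theta^*\|.$$

This is the geometric convergence intended in Theorem 4.2 of Zhu et al., whose printed exponent has the wrong sign. The rate inherits the factor $\Lambda$.

### 4.1 One Device

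**Lemma 4.3.** *There is $\kappa>0$, depending only on $\phi$, such that $\operatorname{Cov}(J_k)\succeq\kappa I$ for all $k$ and all $\Theta\in\mathcal B$.*

*Proof.* Drop the index $k$ and put $\psi(t)=\phi(1+t)$. The component of the device's gradient along a unit vector $(\alpha,\beta)\in\mathbb R^d\times\mathbb R^d$ is

$$D(x)=(\alpha^Tx)\,\psi(w^Tx)+(\beta^Tx)(1+v^Tx)\,\psi'(w^Tx).$$

The law of $D$ depends only on the Gram matrix of $v,w,\alpha,\beta$, so we may take $d=4$. These vectors then lie in the compact set where $\|v\|,\|w\|\in[\frac12,\frac32]$ and $\|(\alpha,\beta)\|=1$. On this set $\operatorname{Var}D$ is continuous, by dominated convergence. It therefore suffices to show that $\operatorname{Var}D>0$.

Suppose that $\operatorname{Var}D=0$. Since $D$ is continuous and $D(0)=0$, it vanishes identically. The hyperplane $\{\xi:w^T\xi=1\}$ spans the space, so it contains a point $\xi$ with $(\alpha^T\xi,\beta^T\xi)\ne(0,0)$. Put $\gamma=v^T\xi$. Dividing $D(t\xi)=0$ by $t$, and using continuity at $t=0$, we get

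$$(\alpha^T\xi)\,\psi(t)+(\beta^T\xi)(1+\gamma t)\,\psi'(t)=0\qquad(t\in\mathbb R).$$

Since $\psi\not\equiv0$, we must have $\beta^T\xi\neq0$. Thus $(1+\gamma t)\psi'=\nu\psi$ for some real $\nu$.

If $\gamma=0$, then $\psi'$ is a multiple of $e^{\nu t}$ on $\mathbb R$. If $\gamma\ne0$, then $\psi'$ is a multiple of $|1+\gamma t|^{\nu/\gamma-1}$ on each open half-line with endpoint $-1/\gamma$. On these domains, such functions are bounded only when they are constant. As $\psi'$ is bounded and continuous, it is constant on $\mathbb R$. So $\phi$ is affine, a contradiction. ∎

### 4.2 Moments and Concentration

**Lemma 4.4.** *For $\Theta\in\mathcal B$, $m\ge2$ and $u=(u_1,\dots,u_K)\in\mathbb R^N$,*

$$\|u_k^TJ_k\|_m\lesssim m\|u_k\|,\qquad \|u^TPu\|_m\lesssim C_0m^3\|u\|^2 .$$

*Proof.* A standard Gaussian has $L^m$ norm at most $\sqrt m$, and $|\phi(z)|\le|\phi(0)|+L_0|z|$. Hence $\|h_k\|_m\lesssim\sqrt m$ and $\|\phi(z_k)\|_m\lesssim\sqrt m$. The first bound follows by Cauchy–Schwarz.

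Let $\delta=\Theta-\Theta^*$. Then $r=\int_0^1\sum_k\delta_k^TJ_k(\Theta^*+t\delta)\,dt$, so the first bound gives

$$\|r\|_m\lesssim m\sum_k\|\delta_k\|\le m\sqrt K\,\|\delta\|\le C_0m .$$

Finally, writing $u_k=(\alpha_k,\beta_k)$,

$$u^TPu=\sum_k|r|\cdot(L_0+L_2|h_k|)\cdot\big[(\alpha_k^Tx_k)^2+(\beta_k^Tx_k)^2\big].$$

By Hölder's inequality, the $k$th term has $L^m$ norm $\lesssim C_0m\cdot\sqrt m\cdot m\|u_k\|^2$. Summing over $k$ gives the second bound. ∎

**Matrix Chernoff Bound** (Tropp, 2012, Theorem 1.1)**:** Let $S$ be a finite sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb ES$, and let $\chi(s)=s\log s-s+1$. Then

$$\Pr[\lambda_{\min}(S)\le s\mu_-]\le Ne^{-\chi(s)\mu_-/R}\quad(0\le s\le1),$$

$$\Pr[\lambda_{\max}(S)\ge s\mu_+]\le Ne^{-\chi(s)\mu_+/R}\quad(s\ge1).$$

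Since $\chi(s)\ge\max(\frac12-s,\ s-2)$, it follows that for each $m>0$, with probability at least $1-2Ne^{-m}$,

$$\lambda_{\min}(S)\ge\tfrac12\mu_--Rm,\qquad\lambda_{\max}(S)\le2\mu_++Rm. \tag{4.2.1}$$

Truncation extends this to unbounded summands.

**Lemma 4.5.** *Let $n\ge N\ge2$ and $m=101\log n$. Let $A=A(x)$ be a positive semidefinite $N\times N$ matrix with $\|A_{ii}\|_m\le cm^3$ for all $i$, and put $\varepsilon=3cNm^4/n$. With probability at least $1-3n^{-100}$,*

$$\lambda_{\min}(\widehat{\mathbb E}A)\ge\tfrac12\lambda_{\min}(\mathbb EA)-\varepsilon,\qquad \lambda_{\max}(\widehat{\mathbb E}A)\le2\lambda_{\max}(\mathbb EA)+\varepsilon .$$

*Proof.* Put $R=ecNm^3$ and $A'=A\,\mathbf 1\{\operatorname{tr}A\le R\}$. Since $\|\operatorname{tr}A\|_m\le R/e$,

$$\Pr[A\ne A']\le e^{-m},\qquad\|\mathbb EA-\mathbb EA'\|\le R^{1-m}\,\mathbb E(\operatorname{tr}A)^m\le Re^{-m}\le R/n .$$

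In particular, $\widehat{\mathbb E}A=\widehat{\mathbb E}A'$ outside an event of probability at most $ne^{-m}$. Apply (4.2.1) to $S=n\widehat{\mathbb E}A'$. The total additive error is at most $R(m+2)/n\le\varepsilon$. The total failure probability is at most $(n+2N)e^{-m}\le3n^{-100}$. ∎

### 4.3 Proofs of the Theorems

*Proof of Theorem 4.1.* The blocks $J_k$ are independent, so

$$\mathbb EG=\operatorname{diag}_k[\operatorname{Cov}(J_k)]+(\mathbb EJ)(\mathbb EJ)^T. \tag{4.3.1}$$

By Lemmas 4.3 and 4.4, there is $c$, depending only on $\phi$, such that for all $\Theta\in\mathcal B$ and $m\ge2$,

$$\kappa I\preceq\mathbb EG\preceq c\Lambda I,\qquad\mathbb EP\preceq cC_0I,\qquad\|G_{ii}\|_m,\ \|P_{ii}\|_m\le cm^3. \tag{4.3.2}$$

Lemma 4.4 also gives $\|\mathbb EJ_k\|\lesssim1$, so $\Lambda\lesssim K$.

Take $c_0=\min(\frac12,\frac{\kappa}{16c})$. Take $C$ large enough that $n\ge CKd\log^4n$ forces $n\ge N$ and $\varepsilon\le\kappa/16$. Apply Lemma 4.5 to $G$ and to $P$. With probability at least $1-6n^{-100}$,

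$$\tfrac{7\kappa}{16}I\preceq\widehat{\mathbb E}G\preceq\big(2c\Lambda+\tfrac{\kappa}{16}\big)I,\qquad\widehat{\mathbb E}P\preceq\tfrac{3\kappa}{16}I .$$

Since $\kappa\le c\Lambda$, the bracket (3.2.1) gives $\frac\kappa2I\preceq\widehat H\preceq6c\Lambda I$. ∎

*Proof of Theorem 4.2.* Fix $\Theta\in\mathcal B$. Let $\bar H,\bar G,\bar P$ be the averages of $\widehat H,G,P$ over the segment from $\Theta^*$ to $\Theta$. Both (3.2.1) and (4.3.2) survive this averaging, by linearity and Minkowski's inequality. The preceding proof, applied to $\bar G$ and $\bar P$, therefore gives $C_1I\preceq\bar H\preceq C_2\Lambda I$ with probability at least $1-6n^{-100}$.

Since $\nabla\widehat L(\Theta^*)=0$, we have $\nabla\widehat L(\Theta)=\bar H(\Theta-\Theta^*)$. On the event above,

$$\|\Theta-\eta\nabla\widehat L(\Theta)-\Theta^*\|=\|(I-\eta\bar H)(\Theta-\Theta^*)\|\le(1-\eta C_1)\|\Theta-\Theta^*\| .$$

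The new iterate thus stays in $\mathcal B$, and it is independent of the next batch. Conditioning on the past at each step and adding the $T$ failure probabilities completes the proof. ∎

## 5 EXAMPLES

The proofs above do not depend on this section. Here we justify the corrections of Section 3.1 and treat two variants of the model.

### 5.1 Counterexamples to the Literal Statement

**Affine Activations:** An affine $\phi$ with $|\phi(z)|\le B|z|^q$ is either constant or a multiple of $z$. Both kinds meet the published hypotheses. In the first case, $f_\Theta$ does not depend on the $w_k$. In the second, take $v_1^*=w_1^*$. Then $J_1$ is orthogonal to every vector $(\alpha,-\alpha)$ at $\Theta^*$. In both cases $\widehat H(\Theta^*)=2\widehat{\mathbb E}G$ is singular for every sample.

**The Factor $\Lambda$:** In the setting of Theorem 4.1, (3.2.1), (4.3.1), (4.3.2) and Lemma 4.3 give

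$$\mathbb E\widehat H\succeq\kappa I+2(\mathbb EJ)(\mathbb EJ)^T .$$

Suppose that, for each $\Theta\in\mathcal B$, we have $\widehat H(\Theta)\preceq UI$ with probability tending to $1$ as $n\to\infty$. The law of large numbers then forces $U\ge\kappa+2(\Lambda-1)$. So $\Lambda\lesssim U$, and our upper bound is optimal up to a constant.

The sigmoid meets the published hypotheses with $p=q=0$. At $\Theta^*$, Gaussian integration by parts gives $\mathbb E[\phi(z_k)x_k]=\mathbb E[\phi'(1+g)]\,w_k^*$, where $g\sim N(0,1)$. Hence $\Lambda\ge K(\mathbb E\phi'(1+g))^2$, and no upper bound independent of $K$ is possible.

**A One-Sided Bound on $\phi''$:** Choose a continuous, integrable $\rho\ge0$ with $\rho\ge e^{2j^2}$ on $E_j=[j,\ j+e^{-3j^2}]$ for every integer $j\ge2$. Define $\phi(0)=0$ and $\phi'(z)=1+\int_z^\infty\rho$. Then $\phi''=-\rho\le0$, and the published hypotheses hold with $q=1$ and $p=0$.

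Take $K=1$, $v^*=w^*=w$ and $v=(1+\tau)w$, with $\tau>0$ arbitrarily small. Put $g=w^Tx$. In the direction $u=(0,w)$ we have $u^T\widehat Hu=2\widehat{\mathbb E}Y$, where

$$Y=g^2\big[h^2\phi'(z)^2-\tau g\,h\,\phi(z)\rho(z)\big].$$

Here $\mathbb E|Y|<\infty$, while $Y\le-\tau e^{2j^2}+O(j^4)$ whenever $z\in E_j$.

Let $n=\lceil e^{j^2}\rceil$. The first sample has $z\in E_j$ with probability at least $n^{-4}$. Independently, by Markov's inequality, the other values of $Y$ sum to at most $2n\mathbb E|Y|$ with probability at least $\frac12$. For large $j$, therefore, $u^T\widehat Hu<0$ with probability at least $n^{-4}/2$. This contradicts (3.1.1).

### 5.2 Variants of the Model

**Trainable Biases:** To include the biases in the Hessian, append a constant coordinate $1$ to each $x_k$. Only Lemma 4.3 changes by more than constants. The forms $\alpha^Tx$ and $\beta^Tx$ in $D$ become affine functions $\ell_1$ and $\ell_2$. The condition we need is that $D$ be non-constant whenever $v,w$ are unit vectors, the biases equal $1$, and $(\ell_1,\ell_2)\ne0$.

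If this condition holds, compactness and continuity give a uniform variance bound near these parameters, and both theorems follow with a smaller $c_0$. If it fails, moving two identical devices in opposite directions gives a null vector of $\widehat H(\Theta^*)$. The condition is thus necessary and sufficient.

The sigmoid $\sigma$ satisfies it. Choose a line $x=t\xi$, with $w^T\xi=1$, on which $\ell_1$ and $\ell_2$ do not both vanish identically. On this line,

$$D=\ell_1\sigma+\ell_2(1+\gamma t)(\sigma-\sigma^2),\qquad\sigma=\sigma(1+t).$$

This is a non-constant polynomial in $\sigma$ with coefficients in $\mathbb R[t]$. Since $\sigma(1+t)$ is transcendental over $\mathbb R(t)$, the function $D$ is not constant.

**ReLU Gates:** The ReLU is not twice differentiable. For fixed $\Theta$, however, the Hessian exists almost surely, and (3.2.1) and Lemma 4.4 hold with $L_2=0$. The variance of $D$ is still continuous in the parameters. If it vanishes, then the polynomial

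$$(\alpha^Tx)(1+w^Tx)+(\beta^Tx)(1+v^Tx)$$

is constant on a half-space, and hence identically zero. Its linear part gives $\beta=-\alpha\neq0$, and its quadratic part then gives $v=w$.

So Theorem 4.1 holds for the ReLU when $\|v_k^*-w_k^*\|\ge\Delta>0$ for all $k$, with constants that depend on $\Delta$. It fails when some $v_k^*=w_k^*$, because $(\alpha,-\alpha)$ is then a null direction. We do not claim Theorem 4.2 for the ReLU.

## 6 CONCLUSION

The local Hessian bound for decentralized gated networks reduces to one fact about a single device: no nonzero derivative direction in its weights gives a constant function of the input. Independence and one concentration lemma supply the rest, with a nearly linear number of samples. The constant $\kappa$ comes from compactness and is not given in closed form. It is the minimum of an explicit Gaussian variance over a set that depends on neither $d$ nor $K$.

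## References

Nguyen, H., Ho, N., and Rinaldo, A. (2024). Sigmoid gating is more sample efficient than softmax gating in mixture of experts. *arXiv preprint arXiv:2405.13997*.

Oymak, S. (2018). Learning compact neural networks with regularization. *arXiv preprint arXiv:1802.01223*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

Zhong, K., Song, Z., Jain, P., Bartlett, P. L., and Dhillon, I. S. (2017a). Recovery guarantees for one-hidden-layer neural networks. In *International Conference on Machine Learning*, pages 4140–4149.

Zhong, K., Song, Z., and Dhillon, I. S. (2017b). Learning non-overlapping convolutional neural networks with multiple kernels. *arXiv preprint arXiv:1711.03440*.

Zhu, P., Acar, D. A. E., Nan, F., Jain, P., and Saligrama, V. (2019). Cost aware inference for IoT devices. In *International Conference on Artificial Intelligence and Statistics*, PMLR 89, pages 2770–2779.
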